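\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathbf D}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\fa}{\mathfrak a}

\title{Convergence rates of the eigenvector empirical spectral distribution
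of sample covariance matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xi, Yang and Yin on the
\emph{eigenvector empirical spectral distribution} (VESD) of
$\Sigma^{1/2}XX^*\Sigma^{1/2}$ and $X^*\Sigma X$. Here $X$ is an $M\times N$
matrix with $N/M$ bounded away from $0$, $1$ and $\infty$. Its entries are
independent, have fourth moments $O(N^{-2})$ and size $O(N^{-\phi})$ for some
$\phi>0$, and their first two moments agree up to $O(N^{-2})$ with those of a
centered real or complex Gaussian of variance $N^{-1}$. The matrix $\Sigma$ is
diagonal, positive definite and satisfies the usual regularity conditions. The
theorem states that the Kolmogorov distance to the corresponding deformed
Mar\v cenko--Pastur law is at most $N^{-1+\epsilon}$ for the expected VESD, and
at most $N^{-\min(2\phi,1/2)+\epsilon}$ with high probability for the VESD
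itself. We replace the two graphical expansions of the original proof by a
sign-flip argument and a martingale inequality. The only random matrix inputs are
the entrywise local law, the averaged local law and the location of the extreme
eigenvalues, all for matrices with entries of size $O(N^{-1/2})$.
\end{abstract}

\section{Introduction and main results}\label{sec_intro}

When the dimension of a data set is comparable to the sample size, the sample
covariance matrix does not estimate the population covariance consistently.
Inference then depends on knowing how its eigenvalues and eigenvectors are
distributed. We consider the standard model
\[
Q_1:=\Sigma^{1/2}XX^*\Sigma^{1/2},\qquad Q_2:=X^*\Sigma X,
\]
in which $X=(x_{ij})$ is an $M\times N$ matrix with independent entries of
variance about $N^{-1}$, and $\Sigma=\diag(\sigma_1,\dots,\sigma_M)$ is
deterministic with $\sigma_1\ge\dots\ge\sigma_M>0$.

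The eigenvalue distribution of these matrices is approximated by the deformed
Mar\v cenko--Pastur (MP) law \cite{MP}. The error is usually measured in the
Kolmogorov distance $\|F-F'\|:=\sup_x|F(x)-F'(x)|$. For $\Sigma=I$, polynomial
rates go back to Bai \cite{Bai93}, and Pillai and Yin \cite{PY} reached
$N^{-1+\epsilon}$ for entries with subexponential tails.

To include the eigenvectors, one weights each eigenvalue by the overlap of its
eigenvector with a fixed direction \cite{Silv,BMP}. If $Q$ is Hermitian with
eigenvalues $\lambda_k$ and orthonormal eigenvectors $\xi_k$, its
\emph{eigenvector empirical spectral distribution} (VESD) at a unit vector $\bu$
is
\[
F_{Q,\bu}(x):=\sum_k|\langle\xi_k,\bu\rangle|^2\,\mathbf 1(\lambda_k\le x).
\]
For $\Sigma=I$, $M<N$ and i.i.d.\ entries, Xia, Qin and Bai \cite{XQB} obtained
the rate $N^{-1/2}$ for the expected VESD under ten moments, and the almost sure
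rate $N^{-1/4+\epsilon}$ under eight. Xi, Yang and Yin \cite{XYY} improved these
to $N^{-1+\epsilon}$ and $N^{-1/2+\epsilon}$, for regular diagonal $\Sigma$.
Their first rate is not a direct consequence of the isotropic and anisotropic
local laws \cite{BEKYY,KY}, or of the recent versions for dependent coordinates
\cite{FMPW,MM}, since the error in those laws is at least of order $N^{-1/2}$.
One needs a cancellation in the expected resolvent.

The proof in \cite{XYY} starts from entrywise and averaged local laws for entries
of size $N^{-\phi}$, adapted from \cite{DY}, and has three further parts. A
graphical expansion of high moments gives a refined anisotropic law. A second
graphical expansion finds the cancellation in expectation. An iterated
four-moment comparison then removes the dependence of the expectation bound on
$\phi$. In this paper we prove the same theorem without either expansion, and
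without any anisotropic law as input. We also derive what we need about entries
of size $N^{-\phi}$ from the known laws for entries of size $N^{-1/2}$.

\subsection{Main results}

For $z\in\mathbb C_+$, let $m_{2c}(z)$ be the unique solution in $\mathbb C_+$ of
\begin{equation}\label{MP}
\frac1{m_{2c}(z)}=-z+\frac1N\sum_{i=1}^M\frac{\sigma_i}{1+m_{2c}(z)\sigma_i},
\end{equation}
and for a unit vector $\bu\in\mathbb C^M$ put
\[
m_{1c,\bu}(z):=-z^{-1}\langle\bu,(1+m_{2c}(z)\Sigma)^{-1}\bu\rangle .
\]
These are the Stieltjes transforms of probability distributions $F_{2c}$ and
$F_{1c,\bu}$ on $[0,\infty)$. On $(0,\infty)$, the distribution $F_{2c}$ has a
density $\rho_{2c}$ supported on a finite union of \emph{bulk components}
$[\alpha_{2k},\alpha_{2k-1}]$, whose endpoints
$\alpha_1\ge\dots\ge\alpha_{2L}$ are called \emph{edges}; see
\cite[Section 2.2]{KY}.

\begin{defn}[Regularity]\label{def_reg}
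The edge $\alpha_k$ is $\tau$-\emph{regular} if
\[
\alpha_k\ge\tau,\qquad \min_{l\ne k}|\alpha_k-\alpha_l|\ge\tau,\qquad
\min_i|1+m_{2c}(\alpha_k+\ii0)\sigma_i|\ge\tau .
\]
The component $[\alpha_{2k},\alpha_{2k-1}]$ is \emph{regular} if, for every fixed
$\tau'>0$, the density $\rho_{2c}$ has a positive lower bound on
$[\alpha_{2k}+\tau',\alpha_{2k-1}-\tau']$ that does not depend on $N$.
\end{defn}

\begin{assm}\label{assm}
Fix constants $\tau,C_0>0$ and $0<\phi\le1/2$.

(i) The matrix $X$ is real or complex, and its entries are independent with
\begin{equation}\label{moments}
|\E x_{ij}|+\big|\E|x_{ij}|^2-N^{-1}\big|+\E|x_{ij}|^4\le C_0N^{-2},\qquad
|x_{ij}|\le q:=C_0N^{-\phi}.
\end{equation}
In the complex case, also $|\E x_{ij}^2|\le C_0N^{-2}$.

(ii) $\tau\le N/M\le\tau^{-1}$ and $|N/M-1|\ge\tau$.

(iii) $\Sigma$ is diagonal and positive definite, $\sigma_1\le\tau^{-1}$, and at
most $(1-\tau)M$ of the $\sigma_i$ lie in $[0,\tau]$. Every edge is
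$\tau$-regular and every bulk component is regular.
\end{assm}

\begin{thm}\label{main}
Suppose Assumption \ref{assm} holds, and let $\fa:=\min(2\phi,1/2)$. Let
$\bu\in\mathbb C^M$ and $\bv\in\mathbb C^N$ be deterministic unit vectors. For any
fixed $\epsilon,D>0$ and all large enough $N$,
\begin{equation}\label{boundE}
\|\E F_{Q_1,\bu}-F_{1c,\bu}\|+\|\E F_{Q_2,\bv}-F_{2c}\|\le N^{-1+\epsilon}
\end{equation}
and
\begin{equation}\label{boundP}
\PP\Big(\|F_{Q_1,\bu}-F_{1c,\bu}\|+\|F_{Q_2,\bv}-F_{2c}\|\ge N^{-\fa+\epsilon}\Big)
\le N^{-D}.
\end{equation}
\end{thm}

This contains \cite[Theorem 1.5]{XYY}, where the errors in the first two moments
are required to be $O(N^{-2-c_0})$ for some $c_0>0$. The condition $\phi\le1/2$
is no restriction, since \eqref{moments} forces it for large $N$. Unbounded
entries are handled by the truncation of \cite[Corollary 1.6]{XYY}, which we
recall.

\begin{cor}\label{cor}
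Suppose Assumption \ref{assm}(ii) and (iii) hold. Let the $x_{ij}$ be independent
with $\E x_{ij}=0$, $\E|x_{ij}|^2=N^{-1}$ and, in the complex case,
$\E x_{ij}^2=0$. Suppose that $\PP(\sqrt N|x_{ij}|\ge t)\le Ct^{-r}$ for all
$t>0$. If $r\ge6$, then \eqref{boundE} holds. If $r\ge8$ and the variables
$\sqrt Nx_{ij}$ are taken from one infinite array, then for every $\epsilon>0$
the sum of distances in \eqref{boundP} is almost surely $o(N^{-1/2+\epsilon})$.
\end{cor}

\begin{proof}
We may take $r=6$ or $r=8$. Given a small $\epsilon'>0$, put $\phi=\epsilon'$ in
the first case and $\phi=1/4-\epsilon'$ in the second. Let
$\hat x_{ij}:=x_{ij}\mathbf 1(|x_{ij}|\le N^{-\phi})$. For $n=1,2$ we have
$\E|x_{ij}-\hat x_{ij}|^n\le CN^{-r/2+(r-n)\phi}\le CN^{-2}$, so Theorem
\ref{main} applies to $\hat X$. If $r=6$, then
$\PP(\hat X\ne X)\le CN^{-1+6\epsilon'}$, which gives the first claim. If $r=8$,
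the probability that $\hat X\ne X$ for some $N\in[2^n,2^{n+1})$ is at most
$C2^{-8\epsilon'n}$. The Borel--Cantelli lemma, applied to these events and to
those in \eqref{boundP}, gives the second claim.
\end{proof}

\begin{rem}[The method]
The proof rests on two observations. First, an off-diagonal entry $G_{ab}$ of the
resolvent of $Q_1$ changes sign when row $a$ of $X$ does. Its expectation would
therefore vanish if that row were symmetrically distributed. Symmetrizing one
entry costs $N^{-3/2}$, and the error is again odd, now in the column of that
entry. Four such steps give $|\E G_{ab}|\le N^{-2+\epsilon}$, using only an upper
bound on the resolvent entries. For comparison, the expansion in \cite{XYY} gives
$N^{-1+\epsilon}(q^4+(N\eta)^{-1})$ at spectral scale $\eta$. For $\Sigma=I$ and
fixed $\eta$, the bound $O(N^{-1})$ appears in \cite{ORS}.

Second, \eqref{boundP} does not require a sharp anisotropic law. An error
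$N^{-\fa}/\eta$ on the scales $\eta\gg N^{-\fa}$ is enough, and a martingale
inequality provides it.
\end{rem}

\begin{rem}[Earlier ideas used here]
We follow \cite{XYY} in treating diagonal and off-diagonal entries separately,
and in using Schur's formula for the former. Parity is also the source of the
gain in the expansions of \cite{BEKYY,XYY}, and in the iterated cumulant
expansions for ``unmatched indices'' of Schnelli and Xu \cite{SX}. We apply it to
the law of $X$, so that no expanded terms have to be tracked. The resulting sum
over walks resembles Fisher's bound on Ising correlations \cite{Fisher}.
Martingale decompositions were used for the VESD in \cite{BMP,XQB}. The inversion
formula is due to Pleijel \cite{Pleijel} and was applied to random matrices in
\cite{ES}. Section \ref{sec_comp} is an elementary case of the self-consistent
comparison method of Knowles and Yin \cite{KY}, with a bounded reference matrix
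as in \cite{LY}.
\end{rem}

In Section \ref{sec_main} we state the result quoted from \cite{KY} and three
resolvent estimates, and deduce Theorem \ref{main} from them. The three estimates
are proved in Sections \ref{sec_flip}, \ref{sec_mart} and \ref{sec_comp}. The real
and complex cases are treated together.

\section{Proof of Theorem \ref{main}}\label{sec_main}

Assumption \ref{assm}(ii) and (iii) are in force from now on, and $N$ is large. We
call a random matrix \emph{admissible} if it satisfies Assumption \ref{assm}(i).
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of
a random variable. Constants $C,c>0$ do not depend on $N$.

\subsection{Resolvent estimates}

Let $\I_1:=\{1,\dots,M\}$ label the rows of $X$, let $\I_2:=\{M+1,\dots,M+N\}$
label its columns, and put $\I:=\I_1\cup\I_2$. We use the letters $i\in\I_1$,
$\mu\in\I_2$ and $a,b,k,l\in\I$. For $w=E+\ii\eta$ with $E,\eta>0$, define
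\[
H:=\begin{pmatrix}0&\Sigma^{1/2}X\\ X^*\Sigma^{1/2}&0\end{pmatrix},\qquad
G:=(H-w)^{-1},\qquad \Gamma:=1\vee\max_{a,b}|G_{ab}| .
\]
Since $H^2=Q_1\oplus Q_2$, the diagonal blocks of $G$ are $w(Q_1-w^2)^{-1}$ and
$w(Q_2-w^2)^{-1}$. The deterministic approximation of $G$ is
$\Pi=\diag(\Pi_a)$, where
\[
\Pi_i:=-\frac{1}{w(1+m_{2c}(w^2)\sigma_i)},\qquad \Pi_\mu:=w\,m_{2c}(w^2).
\]
Put $s_{i\mu}=s_{\mu i}:=\sigma_i/N$ and $s_{ab}:=0$ for all other pairs. Then
\eqref{MP} gives
\begin{equation}\label{QVE}
\Pi_a^{-1}=-w-\sum_bs_{ab}\Pi_b .
\end{equation}

A \emph{test vector} is a deterministic unit vector $\bu\in\mathbb C^{\I}$
supported on $\I_1$ or on $\I_2$. We write $(F,F_c)$ for
$(F_{Q_1,\bu},F_{1c,\bu})$ in the first case and for $(F_{Q_2,\bu},F_{2c})$ in
the second. Let $\nu$ and $\nu_c$ be the symmetric probability measures on
$\mathbb R$ determined by
\begin{equation}\label{sym}
F(E^2)=1-2\nu((E,\infty)),\qquad F_c(E^2)=1-2\nu_c((E,\infty)),\qquad E\ge0 .
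\end{equation}
Their Stieltjes transforms are $G_{\bu\bu}:=\bu^*G\bu$ and
$\Pi_{\bu\bu}:=\bu^*\Pi\bu$.

We have $\alpha_{2L}\ge\tau$ by assumption and $\alpha_1\le C$ by
\cite[Lemma 2.5]{KY}. The imaginary part of \eqref{MP} gives
$\sum_i|m_{2c}\sigma_i/(1+m_{2c}\sigma_i)|^2\le N$, so
$|1+m_{2c}\sigma_i|^{-1}\le1+\sqrt N$ on $\mathbb C_+$. Hence $m_{1c,\bu}$, like
$m_{2c}$, extends analytically with real values to
$(0,\infty)\setminus[\alpha_{2L},\alpha_1]$. We can therefore fix a constant
$0<\kappa<1/4$ such that, for every test vector,
\begin{equation}\label{supp}
\operatorname{supp}\nu_c\cap(0,\infty)\subset[4\kappa,(4\kappa)^{-1}].
\end{equation}
Fix an arbitrarily small constant $0<\omega<\min(\fa,1/3)$ and let
\[
\D:=\{E+\ii\eta:\ \kappa\le E\le\kappa^{-1},\ N^{-1+\omega}\le\eta\le1\}.
\]

\begin{defn}[Stochastic domination]
An event holds \emph{with high probability} if, for every fixed $D$, its
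complement has probability at most $N^{-D}$ for large $N$. We write
$\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ if, for every fixed $\epsilon>0$, we have
$|\xi|\le N^\epsilon\zeta$ with high probability.
\end{defn}

All estimates below are uniform in $w\in\D$, in the indices, in the test vector,
and in the law of $X$ once the constants in the hypotheses are fixed. The relation
$\prec$ is preserved by products, and by sums and maxima of $N^C$ terms. If
$|\xi|\le N^C$ and $\xi\prec\Lambda$ for a deterministic $\Lambda\ge N^{-C}$, then
$\E|\xi|\prec\Lambda$. Whenever we use this, the polynomial bound follows from
$|x_{i\mu}|\le q$ and $\|G\|_{\rm op}\le\eta^{-1}\le N$.

The next theorem is the only result on random matrices that we quote.

\begin{thm}[Knowles and Yin \cite{KY}]\label{thm_KY}
We have $c\le|\Pi_a|\le C$ on $\D$. Suppose that $X$ has independent entries with
$\E x_{i\mu}=0$, $\E|x_{i\mu}|^2=N^{-1}$, $|x_{i\mu}|\le CN^{-1/2}$ and, in the
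complex case, $\E x_{i\mu}^2=0$. Then for $w\in\D$,
\begin{equation}\label{KYlaw}
\max_{a,b}|G_{ab}-\Pi_{ab}|\prec(N\eta)^{-1/2},\qquad
\frac1N\sum_{\mu\in\I_2}(G_{\mu\mu}-\Pi_\mu)\prec(N\eta)^{-1}.
\end{equation}
With high probability, all $M\wedge N$ singular values of $\Sigma^{1/2}X$ lie in
$[3\kappa,(3\kappa)^{-1}]$.
\end{thm}

The deterministic bound is in \cite[Lemma 4.10 and Appendix A]{KY}. The estimates
\eqref{KYlaw} are the entrywise and averaged cases of \cite[Theorem 3.6]{KY} at
$z=w^2$, where $|z|\asymp1$ and $\Im z\asymp\eta$. The last statement is a weak
form of eigenvalue rigidity \cite[Theorem 3.12]{KY}. That paper is written for
real entries, and its Section 2.1 records that the results also hold in the
complex case. Uniformity in the law is automatic, because the law may depend on
$N$ in any way.

We shall prove the following three theorems. The first carries a part of Theorem
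\ref{thm_KY} over to admissible matrices.

\begin{thm}\label{thm_entry}
Let $X$ be admissible and put $\delta:=\min(\phi,\omega)/24$. For $w\in\D$,
\begin{gather}
\max_{a,b}|G_{ab}-\Pi_{ab}|\prec N^{-\delta},\quad\text{and so}\quad
\Gamma\prec1,\label{weak}\\
\E G_{aa}-\Pi_a\prec(N\eta)^{-1}.\label{diag}
\end{gather}
Moreover, the event $\Xi$ that all $M\wedge N$ singular values of $\Sigma^{1/2}X$
lie in $(2\kappa,(2\kappa)^{-1})$ holds with high probability.
\end{thm}

The second is the cancellation behind \eqref{boundE}.

\begin{thm}\label{thm_off}
Let $X$ be admissible and $w\in\D$. If $a\ne b$ both lie in $\I_1$ or both lie in
$\I_2$, then $\E G_{ab}\prec N^{-2}$.
\end{thm}

A test vector satisfies $(\sum_a|u_a|)^2\le CN$. Thus \eqref{diag} and Theorem
\ref{thm_off} give
\begin{equation}\label{Eiso}
\E G_{\bu\bu}-\Pi_{\bu\bu}
=\sum_a|u_a|^2(\E G_{aa}-\Pi_a)+\sum_{a\ne b}\bar u_au_b\,\E G_{ab}
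\prec\frac1{N\eta}.
\end{equation}
The third theorem controls the fluctuations.

\begin{thm}\label{thm_fluc}
Let $X$ be admissible, let $\bu$ be a test vector, and fix $p\ge1$. For $w\in\D$
with $\eta\ge N^{-\fa+\omega}$ and for large $N$,
\begin{equation}\label{fluc}
\|G_{\bu\bu}-\Pi_{\bu\bu}\|_p\le N^{-\fa+\omega}\eta^{-1}.
\end{equation}
\end{thm}

\subsection{Convergence rate of the VESD}

\begin{lem}[Pleijel's formula]\label{lem_Pl}
Let $\varrho$ be a probability measure on $\mathbb R$ with Stieltjes transform
$m$. Let $E_1\le E_2$ and $0<\eta_0\le1$. Let $\mathcal C$ be the polygonal path
through $E_1+\ii\eta_0$, $E_1+\ii$, $E_2+\ii$, $E_2+\ii\eta_0$, in this order.
Then
\[
\Big|\varrho((E_1,E_2])-\frac1\pi\Im\int_{\mathcal C}m(w)\,\dd w\Big|
\le C\eta_0\sum_{j=1,2}|m(E_j+\ii\eta_0)| .
\]
\end{lem}

\begin{proof}
Put $t_j:=(x-E_j)/\eta_0$. Deforming $\mathcal C$ to a horizontal segment gives
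$\Im\int_{\mathcal C}m\,\dd w=\int(\arctan t_1-\arctan t_2)\,\varrho(\dd x)$. For
all real $t$,
\[
\pi\mathbf 1(t>0)=\frac\pi2+\arctan t+\frac{t}{1+t^2}+O\Big(\frac1{1+t^2}\Big).
\]
Subtract this identity at $t_2$ from the one at $t_1$ and integrate. The
$\varrho$-integrals of $t_j/(1+t_j^2)$ and $1/(1+t_j^2)$ are the real and
imaginary parts of $\eta_0m(E_j+\ii\eta_0)$, so the claim follows.
\end{proof}

Fix a test vector and let $R(E):=(\nu-\nu_c)((E,\kappa^{-1}])$ for
$E\in[\kappa,\kappa^{-1}]$. On $\Xi$, neither measure charges
$(0,\kappa]\cup[\kappa^{-1},\infty)$. Hence \eqref{sym} gives
\begin{equation}\label{reduce}
\mathbf 1_\Xi\,\|F-F_c\|\le2\sup_E|R(E)|,\qquad
\|\E F-F_c\|\le2\sup_E|\E R(E)|+3\PP(\Xi^c).
\end{equation}
Apply Lemma \ref{lem_Pl} to $\varrho$ and to $\nu_c$, with $E_1=E$,
$E_2=\kappa^{-1}$ and $N^{-1+\omega}\le\eta_0\le1$. Writing $g:=m-\Pi_{\bu\bu}$
and using $|\Pi_{\bu\bu}|\le C$, we get
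\begin{equation}\label{smooth}
\big|(\varrho-\nu_c)((E,\kappa^{-1}])\big|\le\int_{\mathcal C}|g(w)|\,|\dd w|
+C\eta_0\Big(1+\sum_{j=1,2}|g(E_j+\ii\eta_0)|\Big).
\end{equation}

\begin{proof}[Proof of \eqref{boundE}]
Take $\varrho=\E\nu$ and $\eta_0=N^{-1+\omega}$. By \eqref{Eiso}, we have
$|g|\le\eta_0/\eta$ on $\mathcal C$, so \eqref{smooth} gives
$|\E R(E)|\le C\eta_0\log N$. Now choose $\omega<\epsilon$ and use \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of \eqref{boundP}]
Take $\varrho=\nu$ and $\eta_0=N^{-\fa+\omega}$. By \eqref{fluc}, we have
$\|g\|_p\le\eta_0/\eta$ on $\mathcal C$. Minkowski's inequality in \eqref{smooth}
gives $\|R(E)\|_p\le C\eta_0\log N$ for every fixed $p$, so $R(E)\prec\eta_0$.
This bound holds simultaneously on a grid of $O(\eta_0^{-1})$ points with mesh at
most $\eta_0$. It extends to all $E$, because $\nu((E,\kappa^{-1}])$ is monotone
in $E$ and
\[
\nu_c([E,E+\eta_0])\le2\eta_0\Im\Pi_{\bu\bu}(E+\ii\eta_0)\le C\eta_0 .
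\]
Again choose $\omega<\epsilon$ and use \eqref{reduce}.
\end{proof}

\section{Proof of Theorem \ref{thm_off}}\label{sec_flip}

\subsection{Deterministic tools}\label{sec_tools}

Let $\bh_k$ be the $k$-th column of $H$. Let $H^{(k)}$ be $H$ with its $k$-th row
and column set to zero, and put $G^{(k)}:=(H^{(k)}-w)^{-1}$. For any vector $\bu$
with $u_k=0$, block inversion gives
\begin{gather}
G_{kk}^{-1}=-w-\bh_k^*G^{(k)}\bh_k,\label{schur1}\\
G_{\bu\bu}-G^{(k)}_{\bu\bu}=\frac{(\bu^*G)_k(G\bu)_k}{G_{kk}}
=G_{kk}\,(\bu^*G^{(k)}\bh_k)(\bh_k^*G^{(k)}\bu).\label{schur2}
\end{gather}
We also use the Ward identity, valid for every vector and for $G^{(k)}$ as well:
\begin{equation}\label{ward}
|G\bu|^2=|G^*\bu|^2=\eta^{-1}\Im G_{\bu\bu}.
\end{equation}

We regard the entries $x_e$ of $X$ as attached to the \emph{bonds} $e=\{i,\mu\}$
of the complete bipartite graph on $\I_1\cup\I_2$. The matrix obtained by
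replacing $x_e$ with $t$ is denoted by $X^{e\to t}$. Let $\B$ be the set of real,
respectively complex, $M\times N$ matrices with all entries of modulus at most
$q$. In the complex case, derivatives, moments and Taylor expansions in $x_e$
refer to the two real variables $\Re x_e$ and $\Im x_e$.

\begin{defn}
Let $f$ be a smooth function on $\B$ and let $S$ be a set of bonds. We denote by
$[f]_S(X)$ the supremum of $|\partial f(X')|$ over all $X'\in\B$ that agree with
$X$ outside $S$, and all partial derivatives $\partial$ of order between $1$ and
$4|S|$ in the variables $(x_e)_{e\in S}$. We abbreviate $[f]_e:=[f]_{\{e\}}$.
\end{defn}

\begin{lem}\label{lem_pert}
Let $1\le|S|\le4$, and let $V$ be the set of endpoints of the bonds in $S$. If
$X\in\B$ and $q\Gamma\le c$ for a small enough constant $c$, then
\[
[G_{ab}]_S\le C\,\Gamma^{4|S|-1}\sum_{k,l\in V}|G_{ak}||G_{lb}| .
\]
\end{lem}

\begin{proof}
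Let $H'$ and $G'$ correspond to $X'$. The matrix $H'-H$ is supported on
$V\times V$ and has entries $O(q)$. The identity $G'=G-G'(H'-H)G$ gives
\[
|G'_{al}|\le|G_{al}|+Cq\Gamma\sum_{k\in V}|G'_{ak}|,\qquad a,l\in\I .
\]
Summing over $l\in V$ shows that
$\sum_{k\in V}|G'_{ak}|\le2\sum_{k\in V}|G_{ak}|$ for every $a$. In particular,
the entries of $G'$ on $V\times V$ are $O(\Gamma)$. In the same way,
$\sum_{l\in V}|G'_{lb}|\le2\sum_{l\in V}|G_{lb}|$. Finally, a derivative of
$G'_{ab}$ of order $n$ is a sum of $O(1)$ products
$G'_{ak_1}G'_{l_1k_2}\cdots G'_{l_nb}$ with bounded coefficients and all
$k_j,l_j\in V$.
\end{proof}

\subsection{Sign flips}

For $k\in\I$, let $\mathsf F_k$ be the map on $\B$ that changes the sign of every
$x_e$ with $k\in e$. We call $f$ \emph{odd at $k$} if $f\circ\mathsf F_k=-f$. The
map $\mathsf F_k$ conjugates $H$ by the diagonal sign matrix whose only negative
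entry is at $k$. Therefore
\begin{equation}\label{parG}
G_{ab}\circ\mathsf F_k=(-1)^{\mathbf 1(k=a)+\mathbf 1(k=b)}\,G_{ab}.
\end{equation}

Fix an admissible $X$. For a set $U$ of bonds, let $\E^U$ be the expectation after
the entries in $U$ have been multiplied by independent uniform signs. All these
laws are admissible with the same constants. Define
\[
W(f):=\max_U|\E^Uf|,\qquad
(A_ef)(Y):=\frac12\int\big(f(Y^{e\to t})-f(Y^{e\to-t})\big)\,\PP(x_e\in\dd t),
\quad Y\in\B .
\]
The operator $A_e$ measures the effect of symmetrizing one more entry:
\begin{equation}\label{onestep}
\E^Uf-\E^{U\cup\{e\}}f=\E^UA_ef,\qquad e\notin U .
\end{equation}

\begin{lem}\label{lem_flip}
Let $f$ be a smooth function on $\B$.
\begin{itemize}
\item[(i)] If $f$ is odd at $k$, then $W(f)\le\sum_{e\ni k}W(A_ef)$.
\item[(ii)] $(A_ef)\circ\mathsf F_k=(-1)^{\mathbf 1(k\in e)}A_e(f\circ\mathsf F_k)$.
\item[(iii)] Let $n\le4$ and $S=\{e_1,\dots,e_n\}$. Then
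$|A_{e_n}\cdots A_{e_1}f|\le CN^{-3n/2}[f]_S$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $U$, add the missing bonds at $k$ to $U$ one at a time. The final law is
invariant under $\mathsf F_k$, so $f$ has mean zero under it. By \eqref{onestep},
adding $e$ changes the mean by at most $W(A_ef)$.

(ii) The matrix $(\mathsf F_kY)^{e\to t}$ equals $\mathsf F_k(Y^{e\to-t})$ if
$k\in e$, and $\mathsf F_k(Y^{e\to t})$ otherwise.

(iii) Expand $f(Y^{e\to t})-f(Y^{e\to-t})$ at $t=0$ with a third order remainder.
The terms of order zero and two cancel. Since $|\E x_e|+\E|x_e|^3\le CN^{-3/2}$ by
\eqref{moments},
\[
|A_ef(Y)|\le CN^{-3/2}\sup_{|t|\le q}\ \max_\partial|\partial f(Y^{e\to t})|,
\]
where $\partial$ runs over the derivatives of order one and three in $x_e$. The
operator $A_e$ commutes with derivatives in the other entries, so for distinct
bonds this bound can be iterated. If a bond $e$ is repeated, the left-hand side in
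(iii) is zero, because the function no longer depends on $x_e$ after the first
application of $A_e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_off}]
For a walk $\gamma=(k_0,\dots,k_n)$ in the bipartite graph with $k_0=a$, put
\[
f_\gamma:=A_{\{k_{n-1},k_n\}}\cdots A_{\{k_0,k_1\}}G_{ab}.
\]
By \eqref{weak}, we have $\Gamma\prec1$ under each $\E^U$, uniformly in $U$.
Lemmas \ref{lem_pert} and \ref{lem_flip}(iii) then give
\begin{equation}\label{walkcost}
W(f_\gamma)\prec N^{-3n/2},\qquad 1\le n\le4 .
\end{equation}
By \eqref{parG} and Lemma \ref{lem_flip}(ii),
\[
f_\gamma\circ\mathsf F_k=(-1)^{\mathbf 1(k=k_n)+\mathbf 1(k=b)}f_\gamma .
\]
So if $k_n\ne b$, then $f_\gamma$ is odd at $k_n$. In that case Lemma
\ref{lem_flip}(i) bounds $W(f_\gamma)$ by the sum of $W(f_{\gamma'})$ over the
one-step extensions $\gamma'$ of $\gamma$.

Start from the walk $(a)$, and extend each walk until it reaches $b$ or has four
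steps. Since $a$ and $b$ lie on the same side of the graph, no walk is at $b$
after one or three steps. By \eqref{walkcost},
\[
|\E G_{ab}|\le\sum_{k_1}W(f_{(a,k_1,b)})+\sum_{k_1,\dots,k_4}W(f_{(a,k_1,\dots,k_4)})
\prec N\cdot N^{-3}+N^4\cdot N^{-6}=2N^{-2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm_fluc}}\label{sec_mart}

We use the Burkholder--Rosenthal inequality \cite[Theorem 2.12]{HH}. If $(d_k)$
are martingale differences, $\E_{<k}$ is the conditional expectation given the
past, and $p\ge2$, then
\begin{equation}\label{BR}
\Big\|\sum_kd_k\Big\|_p\le C_p\Big\|\sum_k\E_{<k}|d_k|^2\Big\|_{p/2}^{1/2}
+C_p\Big(\sum_k\|d_k\|_p^p\Big)^{1/p}.
\end{equation}

Put $\epsilon:=\omega/3$. It suffices to treat $p\ge1/\epsilon$. Let $k$ run over
whichever of $\I_1,\I_2$ does not support $\bu$. The corresponding columns $\bh_k$
are independent and determine $H$. Define
\[
\Delta_k:=G_{\bu\bu}-G^{(k)}_{\bu\bu},\qquad
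Z:=1+\max_k\|G^{(k)}_{\bu\bu}\|_p<\infty .
\]
We shall bound the fluctuation of $G_{\bu\bu}$ by a small multiple of $Z$, and
then deduce that $Z$ is bounded.

For a deterministic vector $\mathbf y$, we have
$|\E\,\mathbf y^*\bh_k|\le CN^{-3/2}|\mathbf y|$. Expanding the fourth moment, and
using Hoeffding's inequality for the higher ones, we get from \eqref{moments} that
\[
\|\mathbf y^*\bh_k\|_4\le CN^{-1/2}|\mathbf y|,\qquad
\|\mathbf y^*\bh_k\|_{2p}\le C_p\,q|\mathbf y| .
\]
We apply these bounds conditionally on $H^{(k)}$, with $\mathbf y=G^{(k)}\bu$ and
$\mathbf y=(G^{(k)})^*\bu$. In both cases
$|\mathbf y|^2\le|G^{(k)}_{\bu\bu}|/\eta$ by \eqref{ward}. By \eqref{schur2},
\[
|\Delta_k|\le N^\epsilon\,|\bu^*G^{(k)}\bh_k|\,|\bh_k^*G^{(k)}\bu|
+2\eta^{-1}\mathbf 1(\Gamma>N^\epsilon),
\]
and the last term has $L^p$ norm at most $N^{-2}$ by \eqref{weak}. The
Cauchy--Schwarz inequality now gives
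\begin{equation}\label{incr}
\big\|\E\big[|\Delta_k|^2\,\big|\,H^{(k)}\big]\big\|_{p/2}
\le C\Big(\frac{N^\epsilon Z}{N\eta}\Big)^2,\qquad
\|\Delta_k\|_p\le C_p\frac{N^\epsilon q^2Z}{\eta}.
\end{equation}

Reveal the $\bh_k$ in order. Since $G^{(k)}$ does not depend on $\bh_k$,
\[
G_{\bu\bu}-\E G_{\bu\bu}=\sum_kd_k,\qquad d_k:=(\E_{\le k}-\E_{<k})\Delta_k .
\]
We have $\E_{<k}|d_k|^2\le\E_{<k}\E[|\Delta_k|^2\,|\,H^{(k)}]$ and
$\|d_k\|_p\le2\|\Delta_k\|_p$. Hence \eqref{BR} and \eqref{incr} give
\begin{equation}\label{selfbound}
\|G_{\bu\bu}-\E G_{\bu\bu}\|_p+\max_k\|\Delta_k\|_p
\le C_pN^\epsilon\big(N^{-1/2}+N^{1/p}q^2\big)\frac Z\eta
\le C_pN^{-\epsilon}\,\frac{N^{-\fa+\omega}}{\eta}\,Z .
\end{equation}
By \eqref{Eiso}, $|\E G_{\bu\bu}|\le C$. For $\eta\ge N^{-\fa+\omega}$, the
triangle inequality and \eqref{selfbound} therefore give
$Z\le C+C_pN^{-\epsilon}Z$, so $Z\le2C$ for large $N$. Inserting this in
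\eqref{selfbound} and adding \eqref{Eiso} proves \eqref{fluc}.\qed

\section{Proof of Theorem \ref{thm_entry}}\label{sec_comp}

This section relies on Theorem \ref{thm_KY} and the deterministic facts of Section
\ref{sec_tools}. It does not use Theorems \ref{thm_off} and \ref{thm_fluc}.

\subsection{Comparison with a bounded matrix}

\begin{lem}\label{lem_match}
For every admissible $X$ there is a matrix $\tilde X$ satisfying the hypotheses of
Theorem \ref{thm_KY}, such that the moments of $x_e$ and $\tilde x_e$ of order at
most three differ by $O(N^{-2})$.
\end{lem}

\begin{proof}
Let $\zeta$ be uniform on a centered interval, or on a centered disc in the
complex case, with $\E|\zeta|^2=1$. The monomials of degree at most three in the
real coordinates of $\zeta$ have an invertible Gram matrix. So there is a real
polynomial $P$ of degree at most three such that, for every monomial $h$,
\[
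\E P(\zeta)h(\zeta)=0\ \text{ if }\deg h\le2,\qquad
\E P(\zeta)h(\zeta)=\E h(\sqrt Nx_e)\ \text{ if }\deg h=3 .
\]
By \eqref{moments} its coefficients are bounded, so $|P(\zeta)|\le K$ for a
constant $K\ge1$. The formula
\[
\E f(\sqrt N\tilde x_e):=(1-K^{-2})f(0)
+K^{-2}\,\E\big[(1+K^{-1}P(\zeta))f(K\zeta)\big]
\]
defines a probability law with bounded support. Its first and second moments are
those of $\zeta$, and its third moments are those of $\sqrt Nx_e$.
\end{proof}

Fix $X$ and $\tilde X$. For $\theta\in[0,1]$, let $X^\theta$ have independent
entries, with the entry at $e$ distributed as $x_e$ with probability $\theta$ and
as $\tilde x_e$ otherwise. We enlarge $C_0$ once, and with it $q$ and $\B$, so
that $\tilde X$ and all $X^\theta$ are admissible. Take $X$, $\tilde X$ and
$X^\theta$ independent. For a smooth function $f$ on $\B$,
\begin{equation}\label{interp}
\Big|\frac{\dd}{\dd\theta}\E f(X^\theta)\Big|
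=\Big|\sum_e\E\Big[f\big((X^\theta)^{e\to x_e}\big)
-f\big((X^\theta)^{e\to\tilde x_e}\big)\Big]\Big|
\le\frac C{N^2}\sum_e\E\,[f]_e(X^\theta).
\end{equation}
The equality is the product rule for the law of $X^\theta$. For the inequality,
expand in the entry $e$ at zero with a fourth order remainder, and use Lemma
\ref{lem_match} and $\E|x_e|^4+\E|\tilde x_e|^4\le CN^{-2}$.

\begin{lem}\label{lem_comp}
Let $T$ be a smooth function on $\B$ with $|T|+\max_e[T]_e\le N^C$, and let
$\Lambda\in[N^{-1},1]$ be deterministic. Suppose that, uniformly in $\theta$,
\[
T(\tilde X)\prec\Lambda,\qquad q\max_e[T]_e(X^\theta)\prec\Lambda,\qquad
\frac1{N^2}\sum_e[T]_e(X^\theta)^4\prec\Lambda^4 .
\]
Then $T(X^\theta)\prec\Lambda$ uniformly in $\theta$.
\end{lem}

\begin{proof}
Fix $\epsilon>0$ and $p\in\mathbb N$. Put $\hat T:=T/(N^\epsilon\Lambda)$ and
$f:=(1+|\hat T|^2)^p$. With high probability, $X^\theta$ satisfies
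$q\max_e[\hat T]_e\le1$ and $N^{-2}\sum_e[\hat T]_e^4\le1$. On this event,
changing one entry within $\B$ changes $\hat T$ by $O(1)$, and so changes $f$ by a
factor of at most $C_p$. The chain rule then gives
$[f]_e\le C_p(1+[\hat T]_e^4)f$, so that $N^{-2}\sum_e[f]_e\le C_pf$. Off this
event we use the polynomial bounds. By \eqref{interp},
\[
\frac{\dd}{\dd\theta}\E f(X^\theta)\le C_p\,\E f(X^\theta)+1 .
\]
Since $\E f(\tilde X)\le C_p$, Gr\"onwall's inequality gives
$\E f(X^\theta)\le C_p$. The claim follows from Markov's inequality, as $\epsilon$
and $p$ are arbitrary.
\end{proof}

\subsection{Resolvent entries and extreme singular values}

\begin{proof}[Proof of \eqref{weak}]
Suppose first that, at a given $w\in\D$, we have $\Gamma(X^\theta)\prec N^\delta$
uniformly in $\theta$. Let $T:=G_{ab}-\Pi_{ab}$. Since $\delta<\phi$, Lemma
\ref{lem_pert} applies with high probability and gives
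$[T]_e\le C\Gamma^4\sum_{k\in e}|G_{ak}|$. By \eqref{ward},
$\sum_k|G_{ak}|^4\le\Gamma^3/\eta$. Therefore
\[
q\max_e[T]_e\prec N^{5\delta-\phi}\le N^{-\delta},\qquad
\frac1{N^2}\sum_e[T]_e^4\prec\frac{N^{19\delta}}{N\eta}\le N^{-4\delta}.
\]
Also $T(\tilde X)\prec N^{-\delta}$ by \eqref{KYlaw}. By Lemma \ref{lem_comp},
\eqref{weak} holds at $w$ for all $X^\theta$. In particular, the assumed bound
improves to $\Gamma(X^\theta)\prec1$.

By \eqref{ward}, $|\partial_\eta G_{ab}|=|(G^2)_{ab}|\le\Gamma/\eta$. Hence
$\eta\mapsto\eta\,\Gamma(E+\ii\eta)$ is nondecreasing, as observed in \cite{BKY}.
So $\Gamma\prec1$ at height $\eta$ implies $\Gamma\prec N^\delta$ at all heights
in $[N^{-\delta}\eta,\eta]$. At height $1$ we have $\Gamma=1$. At most
$\lceil1/\delta\rceil$ applications of the previous paragraph now cover $\D$.
\end{proof}

By \eqref{weak} and Lemma \ref{lem_pert}, every $X^\theta$ satisfies
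\begin{equation}\label{dGaa}
[G_{aa}]_e\prec\sum_{k\in e}\big(|G_{ak}|^2+|G_{ka}|^2\big).
\end{equation}
The two remaining claims come from summing this bound over $e$ and over $a$,
respectively.

\begin{proof}[Proof of \eqref{diag}]
By \eqref{dGaa} and \eqref{ward}, $N^{-2}\sum_e[G_{aa}]_e\prec(N\eta)^{-1}$. In
view of \eqref{interp}, it suffices to prove \eqref{diag} for $\tilde X$. For this
matrix, Theorem \ref{thm_KY} and \eqref{schur2} give, for $b\ne a$,
\[
G_{aa}-\Pi_a=\Pi_a^2\big(\Pi_a^{-1}-G_{aa}^{-1}\big)+O_\prec\big((N\eta)^{-1}\big),
\qquad G_{bb}-G^{(a)}_{bb}\prec(N\eta)^{-1}.
\]
By \eqref{schur1}, we have $|G_{aa}^{-1}|\le N^C$ and
$\E G_{aa}^{-1}=-w-\sum_bs_{ab}\E G^{(a)}_{bb}$. Together with \eqref{QVE}, this
yields
\[
\E G_{aa}-\Pi_a=\Pi_a^2\sum_bs_{ab}\,(\E G_{bb}-\Pi_b)+O_\prec\big((N\eta)^{-1}\big).
\]
For $a\in\I_1$, the sum is $O_\prec((N\eta)^{-1})$ by the averaged law in
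\eqref{KYlaw}. For $a\in\I_2$, it involves only $b\in\I_1$, which is the case just
proved.
\end{proof}

\begin{proof}[Proof that $\Xi$ holds with high probability]
Let $J:=[\kappa,2\kappa]\cup[(2\kappa)^{-1},\kappa^{-1}]$. For $E\in J$ and
$\eta=N^{-2/3}$, consider
\[
T:=\eta\Im\Tr G=\sum_{\lambda}\frac{\eta^2}{(\lambda-E)^2+\eta^2},
\]
where $\lambda$ runs over the eigenvalues of $H$. These are the singular values of
$\Sigma^{1/2}X$, their negatives, and $|M-N|$ zeros. Theorem \ref{thm_KY} thus
gives $T(\tilde X)\prec N\eta^2=N^{-1/3}$. By \eqref{supp} for coordinate vectors,
$\Im\Pi_k\le C\eta$ for all $k$. So \eqref{dGaa}, \eqref{ward} and \eqref{weak}
give
\[
[T]_e(X^\theta)\le\eta\sum_a[G_{aa}]_e\prec\sum_{k\in e}\Im G_{kk}\prec N^{-\delta}.
\]
By Lemma \ref{lem_comp}, $T(X)\prec N^{-\delta}$. An eigenvalue within $\eta$ of
$E$ would force $T\ge1/2$. A union bound over a grid of mesh $\eta$ shows that,
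with high probability, $\Sigma^{1/2}X$ has no singular value in $J$.

It remains to exclude singular values below $\kappa$ and above $\kappa^{-1}$. We
use a deformation, in the spirit of \cite{BS}. Change $\tilde X$ into $X$ one
entry at a time. The $MN+1$ matrices obtained are admissible with common
constants. By the previous paragraph, with high probability none of them gives a
singular value in $J$. By Weyl's inequality, each step moves each ordered singular
value by $O(q)$, which is less than the length of either interval of $J$. With
high probability all the singular values start between the two intervals, by
Theorem \ref{thm_KY}, and so they stay there.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Bai93} Z. D. Bai. Convergence rate of expected spectral distributions of
large random matrices. Part II. Sample covariance matrices. \emph{Ann. Probab.}
21 (1993), 649--672.

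\bibitem{BMP} Z. D. Bai, B. Q. Miao and G. M. Pan. On asymptotics of eigenvectors
of large sample covariance matrix. \emph{Ann. Probab.} 35 (2007), 1532--1572.

\bibitem{BS} Z. D. Bai and J. W. Silverstein. Exact separation of eigenvalues of
large dimensional sample covariance matrices. \emph{Ann. Probab.} 27 (1999),
1536--1555.

\bibitem{BKY} R. Bauerschmidt, A. Knowles and H.-T. Yau. Local semicircle law for
random regular graphs. \emph{Comm. Pure Appl. Math.} 70 (2017), 1898--1960.

\bibitem{BEKYY} A. Bloemendal, L. Erd\H os, A. Knowles, H.-T. Yau and J. Yin.
Isotropic local laws for sample covariance and generalized Wigner matrices.
\emph{Electron. J. Probab.} 19 (2014), no. 33.

\bibitem{DY} X. Ding and F. Yang. A necessary and sufficient condition for edge
universality at the largest singular values of covariance matrices.
\emph{Ann. Appl. Probab.} 28 (2018), 1679--1738.

\bibitem{ES} L. Erd\H os and D. Schr\"oder. Fluctuations of functions of Wigner
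matrices. \emph{Electron. Commun. Probab.} 21 (2016). arXiv:1610.07084.

\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for
non-separable sample covariance matrices. arXiv:2602.17960 (2026).

\bibitem{Fisher} M. E. Fisher. Critical temperatures of anisotropic Ising
lattices. II. General upper bounds. \emph{Phys. Rev.} 162 (1967), 480--485.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.

\bibitem{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices.
\emph{Probab. Theory Related Fields} 169 (2017), 257--352. arXiv:1410.3516.

\bibitem{LY} J. O. Lee and J. Yin. A necessary and sufficient condition for edge
universality of Wigner matrices. \emph{Duke Math. J.} 163 (2014), 117--173.

\bibitem{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample
covariance matrices under quadratic-form concentration. arXiv:2609.09440 (2026).

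\bibitem{MP} V. A. Mar\v cenko and L. A. Pastur. Distribution of eigenvalues for
some sets of random matrices. \emph{Math. USSR-Sb.} 1 (1967), 457--483.

\bibitem{ORS} S. O'Rourke, D. Renfrew and A. Soshnikov. Fluctuations of matrix
entries of regular functions of sample covariance random matrices.
arXiv:1106.0320 (2011).

\bibitem{PY} N. S. Pillai and J. Yin. Universality of covariance matrices.
\emph{Ann. Appl. Probab.} 24 (2014), 935--1001.

\bibitem{Pleijel} \AA. Pleijel. On a theorem by P. Malliavin. \emph{Israel J.
Math.} 1 (1963).

\bibitem{SX} K. Schnelli and Y. Xu. Convergence rate to the Tracy--Widom laws for
the largest eigenvalue of sample covariance matrices. \emph{Ann. Appl. Probab.}
33 (2023), 677--725.

\bibitem{Silv} J. W. Silverstein. Weak convergence of random functions defined by
the eigenvectors of sample covariance matrices. \emph{Ann. Probab.} 18 (1990),
1174--1194.

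\bibitem{XYY} H. Xi, F. Yang and J. Yin. Convergence of eigenvector empirical
spectral distribution of sample covariance matrices. \emph{Ann. Statist.} 48
(2020), 953--982. arXiv:1705.03954.

\bibitem{XQB} N. Xia, Y. Qin and Z. D. Bai. Convergence rates of eigenvector
empirical spectral distribution of large dimensional sample covariance matrix.
\emph{Ann. Statist.} 41 (2013), 2572--2607.

\end{thebibliography}

\end{document}
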